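# Near-Minimaxity of the Shiryaev–Roberts–Pollak Procedure for Brownian Motion Ends at the Second Moment of the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For detecting a known drift in Brownian motion, Polunchenko showed that the worst conditional mean delay of the Shiryaev–Roberts–Pollak procedure is within $O(T^{-1/2})$ of the minimax value, where $T\to\infty$ is the mean time to a false alarm. We determine how far this extends to other moments of the delay. For fixed $p>0$, $p\ne1$, the excess in the $p$-th moment has exact order $(\log T)^{p-2}$, with an explicit constant. It therefore vanishes if and only if $p<2$. A sharp lower bound over all randomized procedures shows that any procedure within $o(1/\log T)$ of the minimax mean delay loses at least as much. The bound is attained by age-weighted Shiryaev–Roberts procedures. The minimax mean-square delay is found in closed form up to $o(1)$.

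## 1. Introduction, problem formulation and main results

This paper concerns minimax detection of a drift in Brownian motion when the delay is penalized by a power. The observed process satisfies
$$dX_t=\mu\mathbf 1_{\{t>\theta\}}dt+dB_t,\qquad X_0=0,$$
where $B$ is standard Brownian motion, $\mu\neq0$ is known, and $\theta\in[0,\infty]$ is unknown. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the law and the expectation. Let $\mathcal F_t$ be generated by $(X_s)_{s\le t}$ and an independent uniform variable, so that stopping times are *randomized* procedures. Let $\overline{\mathfrak M}_T$ be the class of those with average run length (ARL) $\mathbb E_\infty\tau=T$. For $p>0$ put
$$\overline C_p(\tau)\triangleq\sup_{\theta}\mathbb E_\theta\big[(\tau-\theta)^p\mid\tau>\theta\big],\qquad \overline C_p(T)\triangleq\inf_{\tau\in\overline{\mathfrak M}_T}\overline C_p(\tau),$$
where the supremum is over $\theta\ge0$ with $\mathbb P_\infty(\tau>\theta)>0$. The case $p=1$ is Pollak's criterion [9]. A family $\tau_T\in\overline{\mathfrak M}_T$ is *nearly minimax* for the $p$-th moment if $\overline C_p(\tau_T)-\overline C_p(T)\to0$ as $T\to\infty$.

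Set $I\triangleq\mu^2/2$ and $\Lambda_{s,t}\triangleq\exp\{\mu(X_t-X_s)-I(t-s)\}$. The Shiryaev–Roberts (SR) statistic with headstart $x\ge0$ [7] and its stopping time are
$$\psi^{(x)}_t\triangleq x\Lambda_{0,t}+\int_0^t\Lambda_{s,t}\,ds,\qquad \tau_A^{(x)}\triangleq\inf\{t\ge0:\psi_t^{(x)}\ge A\},$$
and $\psi\triangleq\psi^{(0)}$. The Shiryaev–Roberts–Pollak (SRP) procedure $\bar\tau_A^*$ draws $x$ from the quasi-stationary distribution $Q_A$ of $\psi$ on $[0,A]$. Let $A_T$ be the threshold that gives it ARL $T$.

Pollak [9] proved near-minimaxity of this procedure for $p=1$ in discrete time; see also [16]. For Brownian motion, Polunchenko [11] improved on Burnaev et al. [2] by proving
$$\overline C_1(\bar\tau^*_{A_T})-\overline C_1(T)=O(T^{-1/2}).\tag{1.1}$$
In discrete time, exact minimaxity of the SRP procedure can fail [12], and Tajer [15] has recently characterized the exact minimax mean delay.

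Less is known for other penalties. Exponential penalties were treated by Poor [13] and Beibel [1]. For moments, the optimality results we know of are of first order [8, 17]: in Bayesian and minimax settings, one procedure minimizes the various moments simultaneously up to a factor $1+o(1)$. The SRP procedure makes the entire conditional law of the delay independent of $\theta$, so one might expect (1.1) to hold for all moments too. It does not.

Throughout, $\mu$, $p$ and the index $a$ below are fixed, $T\to\infty$, and
$$L\triangleq\log(IT),\qquad\eta\triangleq(\log L)^4/\sqrt L\to0 .$$

**Theorem 1.1.** *For every $p>0$,*
$$\overline C_p(\bar\tau^*_{A_T})-\overline C_p(T)=I^{-p}L^{p-2}\big\{p(p-1)^2+O(\eta)\big\}.\tag{1.2}$$
*Hence the SRP procedure is nearly minimax for the $p$-th moment if and only if $p<2$. For $p=2$ its excess tends to $8/\mu^4$, and, with $\gamma$ denoting Euler's constant,*
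$$\overline C_2(T)=\frac4{\mu^4}\Big\{\Big(\log\frac{\mu^2T}2-\gamma\Big)^2-4-\frac{\pi^2}6\Big\}+o(1).\tag{1.3}$$

Thus the polynomial rate in (1.1) occurs for $p=1$ only. If the risks are converted to units of time by taking $p$-th roots, the excess becomes $\{(p-1)^2+o(1)\}/(IL)$. It then vanishes for every $p$, but only logarithmically when $p\neq1$.

The second theorem describes what any procedure can achieve for all moments at once. Define the normalized excess of $\tau\in\overline{\mathfrak M}_T$ by
$$R_p(\tau)\triangleq\frac{\overline C_p(\tau)-\overline C_p(T)}{p\,I^{-p}L^{p-2}}.$$
For $a\ge0$ let $w(t)\triangleq(1+It)^{a-1}$ and $r\triangleq\sqrt{T/I}$. The *age-weighted* SR procedure is
$$\Psi_t\triangleq r\,w(t)\Lambda_{0,t}+\int_0^tw(t-s)\Lambda_{s,t}\,ds,\qquad\tau_{a,T}\triangleq\inf\{t\ge0:\Psi_t\ge A\},$$
with $A$ chosen to give ARL $T$. It is not randomized. Weighting each candidate change-point by the marginal cost of its age is a known device in Bayesian problems with nonlinear penalties [1, 6, 13, 14]. What is new here is its minimax analysis and the matching lower bound.

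**Theorem 1.2.**

*(i) For all $a\ge0$ and $p>0$, $R_p(\tau_{a,T})=(p-a)^2+O(\eta)$.*

*(ii) Let $T_n\to\infty$ and let $\tau_n\in\overline{\mathfrak M}_{T_n}$ be arbitrary. There are $a\ge0$ and a subsequence along which $\liminf R_p(\tau_n)\ge(p-a)^2$ for every $p>0$.*

In particular, every family $\tau_T\in\overline{\mathfrak M}_T$ obeys
$$\liminf_{T\to\infty}\Big(\sqrt{R_p(\tau_T)}+\sqrt{R_q(\tau_T)}\Big)\ge|p-q|,\qquad p,q>0,\tag{1.4}$$
with equality for $\tau_{a,T}$ when $a$ lies between $p$ and $q$. Taking $q=1$ shows that a mean-delay excess of $o(1/\log T)$ forces $\liminf R_p\ge(p-1)^2$. So *no* procedure with the rate (1.1) is nearly minimax for any $p\ge2$, not even an exact solution of Pollak's problem. Likewise, no family is nearly minimax for two distinct exponents $p,q\ge2$.

On the other hand, $\tau_{2,T}$ is nearly minimax for all $p\in(0,2]$ at once. It needs just one more recursion than the SR procedure:
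$$d\Psi_t=(1+I\psi^{(r)}_t)\,dt+\mu\Psi_t\,dX_t,\qquad\Psi_0=r.$$

## 2. Summary of the prior results used

Replacing $X_t$ by $\operatorname{sgn}(\mu)\sqrt I\,X_{t/I}$ multiplies all times by $I$ and turns the drift into $\sqrt2$. We therefore assume from now on that $\mu=\sqrt2$, $I=1$ and $L=\log T$. The facts we need fall into three groups.

The first group concerns the SR diffusion; see [4, 10]. Under $\mathbb P_\infty$, the process $\psi_t^{(x)}-t$ is a martingale, the generator of $\psi^{(x)}$ is $x^2\partial_x^2+\partial_x$, and the stationary law $\Pi$ is given by $\Pi[0,x]=e^{-1/x}$. In particular $\Pi(x,\infty)\le1/x$. Under $\mathbb P_0$ the generator is $x^2\partial_x^2+(1+2x)\partial_x$.

Under $\mathbb P_\theta$ we have $Z_t\triangleq\log\Lambda_{\theta,\theta+t}=t+\sqrt2\,W_t$ for $t\ge0$, where $W$ is a Brownian motion independent of $\mathcal F_\theta$. Moreover,
$$\psi_{\theta+t}=e^{Z_t}V_t,\qquad V_t\triangleq\psi_\theta+\int_0^te^{-Z_s}ds.\tag{2.1}$$
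By Dufresne's identity [3], $\int_0^\infty e^{-Z_s}ds$ has law $\Pi$. The passage times $\zeta_b\triangleq\inf\{t\ge0:Z_t\ge b\}$ have stationary increments in $b$, mean $b$ and variance $2b$.

The second group is the generalized Bayesian bound of [2, 4], which we express through a measure. Given $\tau\in\overline{\mathfrak M}_T$, put
$$\mathsf P(d\theta,d\omega)\triangleq T^{-1}\mathbf 1_{\{\tau>\theta\}}\mathbb P_\theta(d\omega)\,d\theta,\qquad D\triangleq\tau-\theta .$$
Since $\mathbb P_\theta(\tau>\theta)=\mathbb P_\infty(\tau>\theta)$, this is a probability measure, and its expectation $\mathsf E$ satisfies
$$\mathsf ED^p\le\overline C_p(\tau).\tag{2.2}$$
(Conditioning on $\tau\ge\theta$, as in [11], gives a risk between the two sides of (2.2). Our proofs cover that version as well.)

Let $\mathcal G_t$ be generated by $\theta$, the randomization, and the path up to time $\theta+t$. Under $\mathsf P$, $W$ is a $(\mathcal G_t)$-Brownian motion and $D$ is a stopping time. For nonnegative $g(\theta,\omega)$, jointly measurable with respect to $\theta$ and $\mathcal F_\tau$, the likelihood ratio identity gives
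$$\mathsf E[g;\,D<\infty]=\frac1T\,\mathbb E_\infty\int_0^\tau g\,\Lambda_{\theta,\tau}\,d\theta.\tag{2.3}$$

The third group concerns the SRP procedure. Given no alarm by time $\theta$, its statistic has law $Q_A$. Hence
$$\overline C_p(\bar\tau_A^*)=\int\mathbb E_0\big(\tau_A^{(x)}\big)^p\,Q_A(dx).\tag{2.4}$$
Finally, [11, Lemma 3.2] states that
$$T\le A_T\le T+\sqrt T/|\mu|.\tag{2.5}$$

## 3. Proof of the lower bound

We compare an arbitrary procedure, path by path, with the first time after the change at which $\psi$ reaches $T$. A procedure can gain by stopping at a lower value of $\psi$ when the climb has been slow. The ARL constraint makes it pay for any such variation, and we compute both the gain and the price.

Put $K\triangleq(\log L)^2$, so that $\eta=K^2/\sqrt L$. The symbol $\varepsilon$ denotes any quantity, of either sign, that is $O(L^{-n})$ for every $n$. Examples are $e^{-cK}$ and $T^{-c}$ with $c>0$. An event is *typical* if its complement has probability $\varepsilon$. Constants may depend on $p$, $a$ and $n$, but never on $T$, $\theta$ or the arbitrary procedure $\tau$. We always take $T$ large.

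We first record a crude moment bound. For real $\alpha$ and $t\ge1$, Jensen's inequality gives
$$\log\int_0^1(1+t-s)^\alpha e^{Z_t-Z_s}ds\ge\int_0^1(Z_t-Z_s)\,ds-|\alpha|\log(1+t).$$
The integral on the right is Gaussian with mean $t-\frac12$ and variance at most $2t$. So for $b\ge1$ and $t\ge c_\alpha b$, the left side is below $b$ with probability at most $e^{-t/16}$. Every detection statistic in this paper, evaluated at time $\theta+t$, dominates an integral of the type on the left. Therefore:

**(M)** *Given the past at $\theta$, the time such a statistic needs after the change to reach $e^b$ has $n$-th moment $O(b^n)$, for every $n>0$.*

When $b=O(L)$, (M) and the Cauchy–Schwarz inequality show that powers of these times contribute only $\varepsilon$ outside a typical event. In particular, two such times that differ by $\varepsilon$ on a typical event have $p$-th moments that differ by $\varepsilon$. We use both facts without further comment.

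The first lemma says that no procedure can appreciably affect the law of the SR statistic at the change-point. For $Q_A$, a bound of the same order is due to Li and Polunchenko [5].

**Lemma 3.1.** *Let $\tau\in\overline{\mathfrak M}_T$, let $x\in[0,2T]$ be $\mathcal F_0$-measurable, and set $\nu(\cdot)\triangleq T^{-1}\mathbb E_\infty\int_0^\tau\mathbf 1\{\psi^{(x)}_t\in\cdot\}\,dt$. Then $|\nu(E)-\Pi(E)|\le4T^{-1}\log(1+3T)$ for all Borel sets $E$.*

*Proof.* It suffices to bound $|\nu(g)-\Pi(g)|$ for continuous $g:[0,\infty)\to[0,1]$ that are constant near $0$. Define $k$ by $k(0)=0$ and
$$k'(z)=e^{1/z}\int_0^z\big(g-\Pi(g)\big)\,d\Pi.$$
Then $k\in C^2[0,\infty)$ and $z^2k''+k'=g-\Pi(g)$. Also
$$|k'(z)|\le e^{1/z}\,\Pi[0,z]\,\Pi(z,\infty)=1-e^{-1/z}\le\frac2{1+z}.$$
Since $zk'(z)$ is bounded and $\mathbb E_\infty\tau<\infty$, Itô's formula yields
$$T\big(\nu(g)-\Pi(g)\big)=\mathbb E_\infty\big[k(\psi^{(x)}_\tau)-k(x)\big].$$
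Now $|k(z)|\le2\log(1+z)$, and $\mathbb E_\infty\psi_\tau^{(x)}\le3T$ by optional stopping and Fatou's lemma. Jensen's inequality finishes the proof. ∎

Fix $\tau\in\overline{\mathfrak M}_T$ and define
$$y_t\triangleq\log\frac{\psi_{\theta+t}}T,\qquad\sigma_z\triangleq\inf\{t\ge0:y_t\ge z\},\qquad S_p\triangleq\int\mathbb E_0\big(\tau_T^{(x)}\big)^p\,\Pi(dx).$$
The number $S_p$ does not depend on $\tau$ and serves as our benchmark.

**Lemma 3.2.** *We have $\mathsf E\sigma_0^p=S_p+\varepsilon$ and $\overline C_p(\bar\tau^*_{A_T})=S_p+\varepsilon$.*

*Proof.* Under $\mathsf P$, the law of $\psi_\theta$ is the measure $\nu$ of Lemma 3.1 with $x=0$. The integrand in $S_p$ is $O(L^p)$ uniformly in $x$, so the first claim follows from the Markov property.

For the SRP procedure with its own headstart, $\nu=Q_{A_T}$. Thus $Q_{A_T}$ may be replaced by $\Pi$ in (2.4) at a cost $\varepsilon$. Further, $\tau^{(x)}_{A_T}-\tau_T^{(x)}$ is stochastically at most $\zeta_{\log(A_T/T)}$, whose mean is at most $T^{-1/2}$ by (2.5). So this difference is typically at most $T^{-1/4}$, and $A_T$ may be replaced by $T$. ∎

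Next let $\rho\triangleq\sigma_{-K}$ and $\mathcal E\triangleq\{|\rho-L|\le K\sqrt L\}\in\mathcal G_\rho$. On $\mathcal E$ define
$$\xi\triangleq\frac{\rho-L}L,\qquad\widehat D\triangleq(D\vee\rho)\wedge\sigma_K,\qquad Y\triangleq y_{\widehat D}.$$
Off $\mathcal E$ put $\xi=Y=0$ and $\widehat D=\sigma_0$. Then $\widehat D$ is a stopping time in $[\rho,\sigma_K]$. On $\mathcal E$ we have $\rho>0$, so $y_{\sigma_z}=z$ for all $z\ge-K$. Consequently $Y=y_{\widehat D}-y_{\sigma_0}\le K$ everywhere.

**Lemma 3.3.** *Under $\mathsf P$, the events $\mathcal E$ and $\{\sigma_K-\rho\le4K\}$ are typical. Moreover, $\mathsf E\xi=O(K/L)$ and $L\,\mathsf E\xi^2=2+O(\eta)$.*

*Proof.* By Lemma 3.1 and Dufresne's identity, typically $\log V_\infty\le2K$. Typically also $\log V_1\ge-\int_0^1Z_s\,ds\ge-2K$, and $|Z_t-t|\le\frac12K\sqrt L$ on $[0,2L]$. On these events (2.1) gives $\zeta_{L-3K}\le\rho\le\zeta_{L+K}$, and $\mathcal E$ occurs.

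The difference $\zeta_{L+K}-\zeta_{L-3K}$ has second moment $O(K^2)$. Hence so does $L\xi-(\zeta_L-L)$. Since $\zeta_L-L$ has mean $0$ and variance $2L$, the two moment estimates follow.

Finally, $V$ is increasing, so $\mathsf P(\sigma_K-\rho>4K)\le\mathsf P(Z_{4K}<2K)\le e^{-K/4}$. ∎

Lemmas 3.2 and 3.3 show in particular that $S_p\sim L^p$. We now attach to $\tau$ two numbers that do not depend on $p$. With $\chi(y)\triangleq e^{-y}-1+y\ge0$, let
$$u\triangleq L\,\mathsf E\chi(Y),\qquad v\triangleq-\tfrac12L\,\mathsf E[\xi Y].$$
They measure the price and the gain mentioned above.

**Lemma 3.4.** *Uniformly in $\tau\in\overline{\mathfrak M}_T$,*
$$\mathsf Ee^{-Y}\le1+\varepsilon,\qquad\mathsf ED^p\ge\mathsf E\widehat D^p-\varepsilon,\tag{3.1}$$
$$|v|\le\sqrt u+O\big(\eta(1+u)\big),\tag{3.2}$$
$$\frac{\mathsf E\widehat D^p-S_p}{pL^{p-2}}=u-2(p-1)v+L\big(1-\mathsf Ee^{-Y}\big)+O\big(\eta(1+u)\big).\tag{3.3}$$

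*Proof.* Taking $g=T/\psi_\tau$ in (2.3) gives
$$\mathsf E[e^{-y_D};D<\infty]=\mathbb P_\infty(\tau>0)\le1.$$
On $\mathcal E\cap\{D\le\sigma_K\}$ we have $Y\ge y_D$, and on $\mathcal E\cap\{D>\sigma_K\}$ we have $Y=K$. Thus $\mathsf Ee^{-Y}\le1+e^{-K}+\mathsf P(\mathcal E^c)$. Also, $D<\rho$ implies $y_D<-K$, which has probability at most $e^{-K}$. So typically $D\ge\widehat D$, and (3.1) follows.

For all real $y$,
$$|y|\le\sqrt{2\chi(y)}+\chi(y).\tag{3.4}$$
For $y\le0$ this holds because $\chi(y)\ge y^2/2$. For $y\ge0$ it is equivalent to $(1-e^{-y})^2\le2\chi(y)$, which follows by differentiation. From (3.4), the Cauchy–Schwarz inequality and $|\xi|\le K/\sqrt L$ we get
$$\mathsf E|Y|\le\sqrt{\frac{2u}L}+\frac uL\le\frac{2(1+u)}{\sqrt L},\qquad|v|\le\sqrt{\tfrac12L\,\mathsf E\xi^2}\,\sqrt u+\frac{Ku}{2\sqrt L}.\tag{3.5}$$
The second bound and Lemma 3.3 give (3.2).

To prove (3.3), put $\Delta\triangleq\widehat D-\sigma_0$. By (2.1),
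$$Y=\Delta+\sqrt2\,(W_{\widehat D}-W_{\sigma_0})+\log(V_{\widehat D}/V_{\sigma_0}).$$
The last term vanishes off $\mathcal E$. On $\mathcal E$ its absolute value is at most
$$\log(V_\infty/V_\rho)=\log(1+e^KV'/T)\le(e^KV'/T)^{1/2},$$
where $V'\triangleq\int_0^\infty e^{-(Z_{\rho+s}-Z_\rho)}ds$ has law $\Pi$. This bound has expectation $\varepsilon$.

Both $\widehat D$ and $\sigma_0$ are integrable stopping times not smaller than $\rho$, and $\xi$ is bounded and $\mathcal G_\rho$-measurable. Wald's identity therefore gives
$$\mathsf E\Delta=\mathsf EY+\varepsilon,\qquad\mathsf E[\xi\Delta]=\mathsf E[\xi Y]+\varepsilon.$$
Since $V$ is increasing, it also gives
$$\mathsf E|\Delta|=\mathsf E\big[Z_{\widehat D\vee\sigma_0}-Z_{\widehat D\wedge\sigma_0}\big]\le\mathsf E\big[y_{\widehat D\vee\sigma_0}-y_{\widehat D\wedge\sigma_0}\big]\le\mathsf E|Y|.$$

On the typical event $\mathcal E\cap\{\sigma_K-\rho\le4K\}$, the mean value theorem yields
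$$\widehat D^p-\sigma_0^p=pL^{p-1}\big\{1+(p-1)\xi+O(K^2/L)\big\}\Delta .$$
Taking expectations and using Lemma 3.2, we find that the left side of (3.3) equals
$$L\,\mathsf EY+(p-1)L\,\mathsf E[\xi Y]+O(K^2\,\mathsf E|Y|)+\varepsilon.$$
Here $L\,\mathsf EY=u+L(1-\mathsf Ee^{-Y})$, and (3.5) bounds the error term. ∎

Write $N_p(\tau)\triangleq(\overline C_p(\tau)-S_p)/(pL^{p-2})$. By (2.2) and Lemma 3.4, there are constants $c,c'$ such that every $\tau\in\overline{\mathfrak M}_T$ satisfies
$$\begin{aligned}N_p(\tau)&\ge u-2(p-1)v-c\eta(1+u)\\&\ge(1-c'\eta)u-2|p-1|\sqrt u-c'\eta\\&\ge-(p-1)^2-O(\eta).\end{aligned}\tag{3.6}$$
This is the required lower bound.

## 4. Proof of attainability and of the main theorems

In this section $\tau=\tau_{a,T}$ and $\alpha\triangleq a-1$, so that $w(t)=(1+t)^\alpha$ and $r=\sqrt T$. We show that $u\approx\alpha^2$ and $v\approx\alpha$, and that (2.2) is almost an equality.

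Put $m\triangleq L^2$ and $M\triangleq(1+2m)^{|\alpha|}$. For the purposes of the proof, extend $X$ to negative times by an independent driftless Brownian path. Then under $\mathbb P_\theta$ we have $Z_s=|s|+\sqrt2\,W_s$ for all real $s$, with $W$ a two-sided Brownian motion.

Let $\Psi_{s,t}\triangleq\int_s^tw(t-z)\Lambda_{z,t}\,dz$. For $t,h\ge0$,
$$(1+h)^{-|\alpha|}\le w(t+h)/w(t)\le(1+h)^{|\alpha|},\tag{4.1}$$
and hence
$$0\le\Psi_t-\Psi_{s,t}\le(1+t-s)^{|\alpha|}\,\Psi_s\Lambda_{s,t},\qquad0\le s\le t.\tag{4.2}$$

**Lemma 4.1.** *There is a threshold $A>r$ giving ARL $T$, and $\log A=L+O(\log L)$. For every $\theta\ge0$ and every nonnegative functional $F$ of the increments of $X$ after time $\theta-m$,*
$$\mathbb E_\theta[F\mid\tau>\theta]\le(1+\varepsilon)\,\mathbb E_\theta F.\tag{4.3}$$

*Proof.* Under $\mathbb P_\infty$ the variables $\Psi_{n-1,n}\le\Psi_n$, $n\ge1$, are i.i.d. and unbounded, so the ARL is finite for every $A$. The process $\log\Psi$ is $\sqrt2B$ plus a continuously differentiable process. It therefore exceeds any given level immediately after reaching it. By dominated convergence the ARL is continuous in $A\in[r,\infty)$. It increases from $0$ to $\infty$, so the threshold exists.

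By (2.3),
$$A=\mathbb E_\infty\Psi_\tau=r\,\mathbb E_0w(\tau)+T\,\mathsf Ew(D).\tag{4.4}$$
Let $b=\log A\ge L/2$. By (M) and Jensen's inequality, both expectations on the right lie between $c^{-1}b^{-|\alpha|}$ and $cb^{|\alpha|}$ for some constant $c$. Thus $b=L+O(\log b)$, which gives $b=L+O(\log L)$.

For $t\le2m$ we have $\Psi_t\le M\psi^{(r)}_t$. Doob's inequality gives $\mathbb P_\infty(\tau\le2m)\le M(r+2m)/A=\varepsilon$.

If $\tau>s\ge0$ and $t\in[s+m,s+2m]$, then (4.2) gives
$$\Psi_t\le MA\Lambda_{s,t}+M\int_s^t\Lambda_{z,t}\,dz.$$
The right side is independent of $\mathcal F_s$. The process $\Lambda_{s,t}^{1/2}$ is a supermartingale with mean $e^{-(t-s)/4}$, and the integral is a submartingale with mean $t-s$. So the right side reaches $A$ on this interval with probability at most $\sqrt{2M}e^{-m/4}+4mM/A=\varepsilon$.

Hence $G(t)\triangleq\mathbb P_\infty(\tau>t)$, which equals $1$ for $t\le0$, satisfies
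$$G(t-m)-G(t)\le\delta\,G(t-2m)\quad\text{for all real }t,$$
with some $\delta=\varepsilon$ in $(0,\frac14)$. If $G(t-2m)\le2G(t-m)$, this gives $G(t)\ge(1-2\delta)G(t-m)\ge\frac12G(t-m)$. By induction in steps of $m$, the bound $G(t)\ge(1-2\delta)G(t-m)$ holds for all $t$. Independence now yields
$$\mathbb E_\theta[F;\tau>\theta]\le G(\theta-m)\,\mathbb E_\theta F\le(1-2\delta)^{-1}G(\theta)\,\mathbb E_\theta F.\qquad∎$$

**Lemma 4.2.** *Under $\mathsf P$, typically $D=\widehat D$ and $\Psi_{\theta-m,\tau}\ge A-1$. Moreover,*
$$\mathsf Ee^{-Y}=1+\varepsilon,\qquad u=\alpha^2+O(\eta),\qquad v=\alpha+O(\eta).$$

*Proof.* Let $U\triangleq\int_{-K}^Ke^{-Z_s}ds$. Let $\mathcal E'$ be the intersection of the two events of Lemma 3.3 with the following:

- (a) $\theta\ge m$ and $\psi_{\theta-m}\le T$;
- (b) $Z_s\ge|s|/2$ for all $s\ge-m$ with $|s|\ge K$;
- (c) $e^{-K/4}\le U\le e^K$, and $|Z_t-t|\le K\sqrt L$ on $[0,2L]$.

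Event (a) fails with probability at most $m/T+\nu(T,\infty)=\varepsilon$, by Lemma 3.1. Events (b) and (c) are typical under $\mathbb P_\theta$, by Gaussian maximal bounds, Dufresne's identity and the bound $\log U\ge-\int_0^1Z_s\,ds$. By (4.3) they are typical under $\mathsf P$. So $\mathcal E'$ is typical.

Work on $\mathcal E'$ with $0\le t\le2L$. Then $\Lambda_{\theta-m,\theta+t}\le e^{3L-m/2}$, and $\Psi_{\theta-m}<A$ because $\tau>\theta$. By (a) and (4.2),
$$\psi_{\theta+t}-e^{Z_t}\!\int_{-m}^te^{-Z_s}ds\in[0,1],\qquad\Psi_{\theta+t}-e^{Z_t}\!\int_{-m}^tw(t-s)e^{-Z_s}ds\in[0,1].\tag{4.5}$$
The weights here lie in $[1/M,M]$. The range $|s|>K$ contributes at most $4e^{-K/2}\le4e^{-K/4}U$ to the first integral. It follows that both statistics are below $e^{2L/3}$ for $t\le L/2$. For $t\in[L/2,2L]$ and $|s|\le K$ we have $w(t-s)=w(t)(1+O(K/L))$. So for such $t$,
$$\psi_{\theta+t}=e^{Z_t}U(1+\varepsilon),\qquad\Psi_{\theta+t}=w(t)\,\psi_{\theta+t}\big(1+O(K/L)\big).\tag{4.6}$$

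Consequently $D\in[L/2,2L]$, and (4.5) gives $\Psi_{\theta-m,\tau}\ge A-1$. By (4.6) and Lemma 4.1, $y_t\le O(\log L)$ for $t\le D$, and $|y_D|=O(\log L)$. Since $\log L=o(K)$, we get $\rho\le D<\sigma_K$, so $D=\widehat D$. Thus $1+D=L(1+\xi+O(K/L))$, and (4.6) at $t=D$ becomes
$$Y=c_T-\alpha\xi+O(K^2/L)\quad\text{on }\mathcal E',\qquad c_T\triangleq\log\frac A{TL^\alpha}.\tag{4.7}$$

It remains to estimate $c_T$ and to control $Y$ off $\mathcal E'$. By (2.3), the $\mathsf P$-conditional density of $\theta$ given $\mathcal F_\tau$ is $\Lambda_{\theta,\tau}/\psi_\tau$ on $[0,\tau)$. Therefore
$$H\triangleq\frac TA\,\mathsf E[w(D)\mid\mathcal F_\tau]=\frac{T\,\Psi_{0,\tau}}{A\,\psi_\tau}\le e^{-y_D}.$$
By (4.4), $\mathsf EH=1-\varepsilon$, and by (M), $\mathsf EH^2$ is bounded by a power of $L$. Hence $\mathsf E[e^{-Y};\mathcal E']\ge\mathsf E[H;\mathcal E']=1-\varepsilon$. Together with (3.1), this gives
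$$\mathsf E[e^{-Y};\mathcal E']=1+\varepsilon,\qquad\mathsf E[e^{-Y};(\mathcal E')^c]=\varepsilon.\tag{4.8}$$
Both $\chi(Y)$ and $|Y|$ are at most $e^{-Y}+K$. So the complement of $\mathcal E'$ contributes only $\varepsilon$ to $u$ and $v$.

Insert (4.7) into the first relation of (4.8). Since $\mathsf E\xi=O(K/L)$ and $\xi^2\le K^2/L$, we get $c_T=O(K^2/L)$. Thus on $\mathcal E'$,
$$Y=-\alpha\xi+O(K^2/L),\qquad\chi(Y)=\tfrac12Y^2\big(1+O(\eta)\big).$$
The values of $u$ and $v$ now follow from $L\,\mathsf E\xi^2=2+O(\eta)$. ∎

**Lemma 4.3.** *For every $p>0$, $\overline C_p(\tau_{a,T})=\mathsf ED^p+\varepsilon$.*

*Proof.* Let $\widetilde D\triangleq\inf\{t\ge0:\Psi_{\theta-m,\theta+t}\ge A\}$. Its $\mathbb P_\theta$-law does not depend on $\theta$. Denote the $p$-th moment of this law by $d_p$; it is $O(L^p)$ by (M).

If $\theta\ge m$, then $D\le\widetilde D$ by (4.2). If $\theta<m$, then by (4.1) the same holds whenever $M\int_{-m}^0\Lambda_{s,0}\,ds\le r$, because the headstart then dominates the contribution of negative times. This condition fails with probability at most $Mm/r=\varepsilon$. So (4.3) and (M) give $\overline C_p(\tau)\le d_p+\varepsilon$.

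By (4.3), the $\mathsf P$-law of $\widetilde D$ has density at most $1+\varepsilon$ with respect to its $\mathbb P_\theta$-law. The two laws are thus within $\varepsilon$ in total variation, and (M) gives $\mathsf E\widetilde D^p=d_p+\varepsilon$.

By Lemma 4.2 and (4.1), typically
$$\Psi_{\theta-m,\tau+h}\ge(A-1)(1+h)^{-|\alpha|}e^{Z_{D+h}-Z_D}\quad\text{for all }h\ge0.$$
The right side reaches $A$ by time $h=1/A$ provided that
$$\max_{h\le1/A}\sqrt2\,(W_{D+h}-W_D)\ge(|\alpha|+2)/A.$$
By the reflection principle this fails with probability $O(A^{-1/2})$. Hence typically $D\le\widetilde D\le D+1/A$, and so $d_p=\mathsf ED^p+\varepsilon$. Together with (2.2), this proves the lemma. ∎

*Proof of (1.2) and Theorem 1.2.* Lemmas 4.2 and 4.3 and formula (3.3) give
$$N_p(\tau_{a,T})=\alpha^2-2(p-1)\alpha+O(\eta)=(p-a)^2-(p-1)^2+O(\eta).$$
For $a=p$ this matches (3.6). Therefore
$$\overline C_p(T)=S_p-L^{p-2}\big\{p(p-1)^2+O(\eta)\big\},\tag{4.9}$$
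and $R_p(\tau)=N_p(\tau)+(p-1)^2+O(\eta)$ uniformly in $\tau\in\overline{\mathfrak M}_T$. This proves Theorem 1.2(i) and, by Lemma 3.2, formula (1.2).

For part (ii), let $u_n,v_n$ be the numbers attached to $\tau_n$. If $u_n\to\infty$ along a subsequence, the second line of (3.6) gives $R_p(\tau_n)\to\infty$ along it for every $p$, and any $a$ will do. Otherwise, by (3.2), $(u_n,v_n)$ converges along a subsequence to some $(u_*,v_*)$ with $v_*^2\le u_*$. The first line of (3.6) then gives, for every $p>0$,
$$\liminf R_p(\tau_n)\ge v_*^2-2(p-1)v_*+(p-1)^2=(p-1-v_*)^2.$$
Take $a=\max\{1+v_*,0\}$. ∎

We finish by making the mean-square case explicit.

*Proof of (1.3).* By (4.9), $\overline C_2(T)=S_2-2+o(1)$, so it remains to compute $S_2$. For small $\beta\ge0$ put $s=\beta(1+\beta)$ and
$$h(x)\triangleq\int_0^\infty e^{-t}t^\beta(1+tx)^\beta\,dt .$$
Applying $x^2\partial_x^2+(1+2x)\partial_x-s$ to the integrand gives $-\beta\,\partial_t[e^{-t}t^{\beta+1}(1+tx)^{\beta-1}]$, which integrates to zero. By optional stopping, $\mathbb E_0\exp(-s\tau_T^{(x)})=h(x)/h(T)$ for $x\le T$. So $S_2$ is the second derivative in $s$, at $s=0+$, of $\int_0^Th\,d\Pi\big/h(T)$.

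Let $E_1,E_2$ be independent standard exponential variables. Then $1/E_2$ has law $\Pi$, and $E_1/E_2$ is independent of $E_1+E_2$. Thus
$$\int_0^\infty h\,d\Pi=\mathbb E\big[(E_1/E_2)^\beta(E_1+E_2)^\beta\big]=\Gamma(1+\beta)\Gamma(1-\beta)\Gamma(2+\beta).$$

This identity and the following estimates hold for complex $|\beta|\le\frac14$, uniformly. Since $|h(x)|=O((1+x)^{1/4})$, the range $x>T$ contributes $O(T^{-3/4})$ to the integral. Since $|(t+1/T)^\beta-t^\beta|\le t^{\operatorname{Re}\beta-1/4}\,T^{-1/4}$, we have $T^{-\beta}h(T)=\Gamma(1+2\beta)+O(T^{-1/4})$. Hence
$$\frac{\int_0^Th\,d\Pi}{h(T)}=e^{-\beta L}\left\{\frac{\Gamma(1+\beta)\Gamma(1-\beta)\Gamma(2+\beta)}{\Gamma(1+2\beta)}+O(T^{-1/4})\right\}.$$

The remainder is analytic in $\beta$. By Cauchy's estimates it affects $S_2$ by $O(L^2T^{-1/4})$. With $\ell\triangleq L-1-\gamma$, the logarithm of the main term is
$$-\ell\beta-\tfrac12\big(1+\tfrac{\pi^2}6\big)\beta^2+O(\beta^3).$$
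Substituting $\beta=s-s^2+O(s^3)$ gives
$$S_2=\ell^2+2\ell-1-\frac{\pi^2}6+o(1)=(L-\gamma)^2-2-\frac{\pi^2}6+o(1).$$
Subtracting $2$ and restoring the factor $I^{-2}=4/\mu^4$ yields (1.3). ∎

The results are asymptotic, and we have not tried to optimize the error $\eta$. As it stands, Theorem 1.2(i) makes $\tau_{p,T}$ nearly minimax for $p<5/2$. For larger $p$ it shows only that the excess is $O(\eta L^{p-2})$.

## References

1. M. Beibel, A note on sequential detection with exponential penalty for the delay, *Ann. Statist.* 28 (2000), 1696–1701.
2. E. V. Burnaev, E. A. Feinberg and A. N. Shiryaev, On asymptotic optimality of the second order in the minimax quickest detection problem of drift change for Brownian motion, *Theory Probab. Appl.* 53 (2009), 519–536.
3. D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, *Scand. Actuar. J.* (1990), 39–79.
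4. E. A. Feinberg and A. N. Shiryaev, Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings, *Statist. Decisions* 24 (2006), 445–470.
5. K. Li and A. S. Polunchenko, On the convergence rate of the quasi- to stationary distribution for the Shiryaev–Roberts diffusion, *Sequential Anal.* 39 (2020).
6. Y. Liang, Delay-penalty comparison for sequential testing and quickest detection in state-dependent diffusion models, arXiv:2606.23962.
7. G. V. Moustakides, A. S. Polunchenko and A. G. Tartakovsky, A numerical approach to performance analysis of quickest change-point detection procedures, *Statist. Sinica* 21 (2011), 571–596.
8. S. Pergamenchtchikov and A. G. Tartakovsky, Asymptotically optimal pointwise and minimax change-point detection for general stochastic models with a composite post-change hypothesis, *J. Multivariate Anal.* 174 (2019).
9. M. Pollak, Optimal detection of a change in distribution, *Ann. Statist.* 13 (1985), 206–227.
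10. M. Pollak and D. Siegmund, A diffusion process and its applications to detecting a change in the drift of Brownian motion, *Biometrika* 72 (1985), 267–280.
11. A. S. Polunchenko, Asymptotic near-minimaxity of the randomized Shiryaev–Roberts–Pollak change-point detection procedure in continuous time, arXiv:1607.03294.
12. A. S. Polunchenko and A. G. Tartakovsky, On optimality of the Shiryaev–Roberts procedure for detecting a change in distribution, *Ann. Statist.* 38 (2010), 3445–3457.
13. H. V. Poor, Quickest detection with exponential penalty for delay, *Ann. Statist.* 26 (1998), 2179–2205.
14. A. N. Shiryaev, Generalized Bayesian nonlinear quickest detection problems: on Markov family of sufficient statistics, in *Mathematical Control Theory and Finance*, Springer, 2008.
15. A. Tajer, Pollak's minimax quickest change detection: non-asymptotic optimality, arXiv:2608.29491.
16. A. G. Tartakovsky, M. Pollak and A. S. Polunchenko, Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures, *Theory Probab. Appl.* 56 (2012), 457–484.
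17. A. G. Tartakovsky and V. V. Veeravalli, General asymptotic Bayesian theory of quickest change detection, *Theory Probab. Appl.* 49 (2005), 458–497.
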